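# Invexity implies convexity for classes of interval-valued multitime control problems, and a converse of the minimax exact penalty theorem

Claude

*Autonomous unpublished manuscript*

Invexity is used in multitime control to extend sufficient optimality conditions and exact penalty methods beyond convex problems. In this paper it is shown that, with at least two times, this extension is empty for wide classes of problems. We consider interval-valued problems with first-order PDE constraints, Sobolev states and no inequality constraints. The admissible velocities fill a linear space, and the integrands have bounded Hessians and are uniformly convex in the velocity. Under any one of four structure conditions, the extremals are proved to be dense in measure among the feasible processes. Consequently, the objective is invex for all boundary values, with arbitrary kernels, if and only if it is convex for all boundary values. For unrestricted velocities, no structure condition is needed if perforated domains are also tested. Finally, assume a structure condition, unrestricted velocities and an interval width with bounded gradient. Then the minimax penalty is exact at the multiplier threshold, at all Karush–Kuhn–Tucker points, if and only if both endpoint integrands are jointly convex in the state and the velocity. Both characterizations fail for one time.

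**Key words:** interval-valued multitime control problem, first-order PDE constraints, invexity, minimax exact penalty function method, LU-optimal solution, Runge approximation

## 1. Introduction

The cost of a controlled process is often known only up to a lower and an upper bound. Interval-valued optimization works directly with these bounds and compares decisions by the LU-order of Wu [22]. When the process depends on several evolution variables, one obtains an interval-valued multitime control problem, whose dynamics is a system of first-order PDEs.

Sufficient optimality conditions for such problems are commonly proved under invexity. This notion, due to Hanson [12], replaces the difference of two points in the gradient inequality by an arbitrary kernel. A differentiable function is invex exactly when all its stationary points are global minimizers (Ben-Israel and Mond [5]). Invexity was carried over to variational problems by Mond, Chandra and Husain [18] and to multitime control by Mititelu [17].

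It is also a usual hypothesis for exact penalty methods. Antczak [2] applied the minimax penalty of Bandler and Charalambous [4] to interval-valued multitime problems. Under invexity, he showed that a Karush–Kuhn–Tucker (KKT) point is an LU-minimizer of the penalized problem once the penalty parameter, a function of the multitime, dominates the sum of the absolute values of the multipliers. The scope of such results depends on which nonconvex problems satisfy their hypotheses. For instance, the cost ln(1+u²) in Example 1 of [2] becomes convex when the velocity −2 arctan u is taken as the control.

The aim of this paper is to determine this scope for problems with at least two times and without inequality constraints. We assume that the velocities fill a linear space, and that the integrands have bounded Hessians and are uniformly convex in the velocity. Up to perturbations with bounded gradient, our structure conditions cover:

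- scalar states with an arbitrary autonomous cost, or with an arbitrary cost if there are two times;
- vector states with an autonomous cost that is even in each component;
- vector states with a Laplace-type principal part and a coupling of quadratic growth;
- arbitrary homogeneous linear first-order PDE constraints with constant coefficients and a quadratic velocity cost.

The velocities are unrestricted in the first three classes. In all four, we prove that the states and controls of extremals approximate every feasible process in measure (Theorem 1). It follows that invexity for all boundary values is the same as convexity for all boundary values (Theorem 2). For unrestricted velocities, Theorem 3 replaces the structure conditions by a test on perforated domains. Theorem 4 is a converse of the penalty theorem of [2]. In the first three classes, if the interval width has bounded gradient, the conclusion of that theorem holds at all KKT points only when both integrands are convex.

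The closest earlier work known to us is that of Bialy and MacKay [6] on the scalar Laplace equation perturbed by a compactly supported potential. They found higher-dimensional potentials for which all solutions minimize, and showed that no nonzero radial potential in the plane has this property. Convexity is also known to follow from unique solvability under all linear perturbations of the objective; see Ruf and Schmidt [21]. In our setting the objective is fixed. The main point is that boundary values alone can imitate such perturbations.

The proofs use Runge approximation in the dual form of Lax [15] and the fixed point method of Fabre, Puel and Zuazua [9] for approximate controllability. Runge-type arguments for semilinear elliptic equations appear in [10, 13]. We also use a splitting in the spirit of Brezis and Lieb [7] and the continuation argument of Browder [8].

## 2. Preliminaries and interval-valued multitime control problem

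Let $\Omega\subset\mathbb R^q$ be the open box with opposite vertices $t_0,t_1$. Except in Example 2, we assume that $q\ge2$. We use the following notation.

- $\mathbb M=\mathbb R^{n\times q}$. For a matrix, $|\cdot|$ is the Euclidean norm, while $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and the maximum of the absolute values of its entries.
- Elements of $\mathbb R^n\times\mathbb M$ are written $\zeta=(\zeta_0,\zeta_1)$. The jet of a state $x$ is $jx=(x,Dx)$.
- $\|\cdot\|_r$ is the $L^r$ norm, and $H^1$ carries the norm $\|x\|=\|jx\|_2$.
- $\|\zeta\|_0=\int_\Omega\min\{1,|\zeta|\}\,dt$. This quantity metrizes convergence in measure.
- $f'$ and $f''$ are the gradient and the Hessian of $f(t,x,u)$ with respect to $(x,u)$.

For intervals, $[a^L,a^U]\prec_{LU}[b^L,b^U]$ means that $a^L\le b^L$ and $a^U\le b^U$, with at least one inequality strict. A point is an *LU-minimizer* if no competitor has a $\prec_{LU}$-smaller value.

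For $f^L\le f^U$ and boundary values $z$, we consider the problem

$$
\min\Big[\int_\Omega f^L(t,x,u)\,dt,\int_\Omega f^U(t,x,u)\,dt\Big]
\quad\text{s.t.}\quad Dx=H(t,x,u),\quad x=z\ \text{on }\partial\Omega .
\tag{IVMCP}
$$

We assume that $H$ is of class $C^1$ and that each $H(t,x,\cdot)$ is a diffeomorphism onto a fixed linear subspace $E\subset\mathbb M$. We take the value of $H$ as a new control and keep the same letters. This changes neither the residual $Dx-H$ nor the multipliers. Thus the constraint reads
$$Dx=u\in E,$$
and **all hypotheses and conclusions refer to the integrands after this substitution**. Put
$$\mathcal X=\{x\in H^1(\Omega;\mathbb R^n):Dx\in E\ \text{a.e.}\},\qquad Y=\mathcal X\cap H^1_0 .$$
For $z\in\mathcal X$, the feasible states form the set $z+Y$.

**Definition 1.** An integrand $f\in C^2(\mathbb R^q\times\mathbb R^n\times E)$ is *regular* if $f''$ is bounded and $f_{uu}\ge\nu I$ for some $\nu>0$.

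Here and below, bounds need only be uniform for $t$ in bounded sets. For a regular $f$ there are $\nu_0,\Lambda>0$ such that $M=f''$ satisfies
$$M\zeta\cdot\zeta\ge\nu_0|\zeta|^2-\Lambda|\zeta_0|^2 .\tag{1}$$

**Definition 2.** A regular integrand $f$ is *admissible* if there is a regular $f_0$ such that $f'-f_0'$ is bounded and one of the following conditions holds.

- **(S1)** $E=\mathbb M$, $n=1$, and either $q=2$ or $f_0$ does not depend on $t$.
- **(S2)** $E=\mathbb M$, and $f_0$ does not depend on $t$ and is even in each pair $(x^\alpha,u^\alpha)$, where $u^\alpha$ is the $\alpha$-th row of $u$.
- **(S3)** $E=\mathbb M$ and $|\partial_uf_0-uA(t)|+|\partial_xf_0-N(t)u|\le C(1+|x|)$. Here $A(t)$ is a symmetric positive definite $q\times q$ matrix, $N(t):\mathbb M\to\mathbb R^n$ is linear, and both are smooth in $t$.
- **(S4)** $E$ is arbitrary and $f_0=\frac12Q(u,u)$, where $Q$ is a scalar product on $E$.

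Put $\Psi(x)=\int_\Omega f(t,jx)\,dt$, and define $\Psi'(x)\in Y^*$ and the second variation by
$$\Psi'(x)h=\int_\Omega f'(t,jx)\cdot jh\,dt,\qquad \Psi''(x)[h]=\int_\Omega f''(t,jx)jh\cdot jh\,dt .$$
Functions in $L^2$ act on $Y$ by integration. By (1), the map $v\mapsto\Psi'(x+v)+\Lambda v$ is Lipschitz and strongly monotone. Hence it is a bijection of $Y$ onto $Y^*$ with a $1/\nu_0$-Lipschitz inverse. A state $y\in\mathcal X$ with $\Psi'(y)=0$ is called an *extremal*.

**Definition 3.** The functional $\Psi$ is *invex* if for all $x,y\in\mathcal X$ with $x-y\in Y$ there is $\eta(x,y)\in Y$ such that
$$\Psi(x)-\Psi(y)\ge\Psi'(y)\eta(x,y).$$
The interval-valued functional $[\Psi^L,\Psi^U]$ is *invex* if both endpoints are invex with the same kernel $\eta$.

As in [2], the kernel vanishes on $\partial\Omega$. We do not require it to be pointwise or continuous, and we compare only states with equal boundary values. On the other hand, our states are Sobolev functions, whereas those of [2] are piecewise smooth.

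In [2], the values $x(t_0)=x_0$ and $x(t_1)=x_1$ are prescribed. We fix arbitrary $x_0,x_1$ and say that a state satisfies the *corner conditions* if its trace equals $x_0$ near $t_0$ and $x_1$ near $t_1$.

We need the following unique continuation theorems.

**Proposition 1.** *Let $G$ be a connected open set, and let $w\in H^1_{\rm loc}(G;\mathbb R^n)$ vanish on a ball. Then $w=0$ in each of the following cases.*

*(a) (Aronszajn [3]) $|\operatorname{div}(Dw\,A)|\le C|jw|$, where $A$ is as in (S3).*

*(b) (Alessandrini [1]) $q=2$, $n=1$, and $\int_G M\,jw\cdot jv\,dt=0$ for all $v\in C_c^\infty(G)$, where $M(t)$ is bounded, measurable, not necessarily symmetric, and satisfies (1).*

We also use the Kakutani–Fan–Glicksberg theorem [11]. It states that a correspondence of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

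## 3. Density of extremals

**Theorem 1.** *Let $q\ge2$ and let $f$ be admissible. For every $z\in\mathcal X$ there are extremals $y_k$ such that $jy_k\to jz$ in measure. If $E=\mathbb M$, then every measurable map $\Omega\to\mathbb R^n\times\mathbb M$ is a limit in measure of jets of extremals satisfying the corner conditions.*

The extremals are built from states that are very large on a set of small measure and small elsewhere. Such a state can act on the Euler–Lagrange system as an external force.

**Definition 4.** A functional $F\in Y^*$ is a *hidden force* if for every $\varepsilon>0$ there are continuous maps $s:[-1,1]\to\mathcal X$ and $\tau:[-1,1]\to[-1,1]$, with $\tau(\pm1)=\pm1$, such that for all $\theta$
$$\|js(\theta)\|_0<\varepsilon,\qquad \|\Psi'(s(\theta))-\Psi'(0)-\tau(\theta)F\|_{Y^*}<\varepsilon .$$

The first lemma allows such forces to be added, although the system is nonlinear.

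**Lemma 1.** *Let $f$ be regular and let $Z\subset\mathcal X$ be compact. Then*
$$\sup_{z\in Z}\|\Psi'(z+s)-\Psi'(z)-\Psi'(s)+\Psi'(0)\|_{Y^*}\to0\quad\text{as }\|js\|_0\to0 .$$
*If $f_0$ is regular and $f'-f_0'$ is bounded, then $f$ and $f_0$ have the same hidden forces.*

**Proof.** Since $f'$ is Lipschitz,
$$|f'(t,jz+js)-f'(t,jz)-f'(t,js)+f'(t,0)|\le C\min\{|jz|,|js|\}.$$
The functions $|jz|^2$, $z\in Z$, are equi-integrable, which gives the first assertion. For $W=f-f_0$ we have $|W'(t,js)-W'(t,0)|\le C\min\{1,|js|\}$, which gives the second. ∎

**Lemma 2.** *Let $f$ be regular. If the one-dimensional subspaces consisting of hidden forces span a dense subspace of $Y^*$, then the conclusions of Theorem 1 hold.*

**Proof.** Fix $z\in\mathcal X$ and $0<\varepsilon<\nu_0/2$, and let $\mathcal B$ be the closed unit ball of $Y$. The set $\{\Lambda v-\Psi'(z):v\in\mathcal B\}$ is compact in $Y^*$. Projecting it orthogonally onto a suitable finite-dimensional subspace, we find hidden forces $F_1,\dots,F_m$ and continuous functions $c_i$ on $\mathcal B$ with
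$$\Big\|\Lambda v-\Psi'(z)-\sum_ic_i(v)F_i\Big\|_{Y^*}<\varepsilon .\tag{2}$$
After rescaling the $F_i$, we have $|c_i|<1$.

Choose paths $(s_i,\tau_i)$ for the $F_i$ one after another. At the $i$-th step, apply Lemma 1 to the compact set of all states $z+\sum_{l<i}s_l(\theta_l)$. In this way the states $z_\theta=z+\sum_is_i(\theta_i)$, $\theta\in[-1,1]^m$, can be made to satisfy
$$\|jz_\theta-jz\|_0<\varepsilon,\qquad\Big\|\Psi'(z_\theta)-\Psi'(z)-\sum_i\tau_i(\theta_i)F_i\Big\|_{Y^*}<\varepsilon .\tag{3}$$

For $(v,\theta)\in\mathcal B\times[-1,1]^m$, define $\hat v\in Y$ and $\hat\theta\in\mathbb R^m$ by
$$\Psi'(z_\theta+\hat v)+\Lambda\hat v=\Lambda v,\qquad\hat\theta_i=\theta_i+c_i(v)-\tau_i(\theta_i).$$
The element $\hat v$ is a Lipschitz function of $(z_\theta,\Lambda v)\in\mathcal X\times Y^*$. Hence the nearest-point projection of $(\hat v,\hat\theta)$ onto $\mathcal B\times[-1,1]^m$ defines a continuous compact map. By Schauder's theorem it has a fixed point $(v,\theta)$.

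Since $\tau_i(\pm1)=\pm1$ and $|c_i|<1$, no $\theta_i$ equals $\pm1$. Thus $\tau_i(\theta_i)=c_i(v)$. Then (2) and (3) give
$$\nu_0\|\hat v\|\le\|\Lambda v-\Psi'(z_\theta)\|_{Y^*}<2\varepsilon .$$
So $\|\hat v\|<1$, and therefore $\hat v=v$. Consequently $y=z_\theta+v$ is an extremal, and $\|jy-jz\|_0\le C\varepsilon$.

Now let $E=\mathbb M$. Since $q\ge2$, the smooth maps vanishing near $t_0$ and $t_1$ are dense in $H^1$. We may therefore take the $s_i$ to be polygonal paths with such vertices. Then $y$ and $z$ have the same trace near the corners.

It remains to approximate a measurable map in measure by a jet $jz$. First approximate it by a map with constant values $(a_l,P_l)$ on finitely many disjoint closed cubes in $\Omega$ which nearly fill $\Omega$. Subdividing and shrinking the cubes, we may assume that $|P_l|$ times the diameter of the $l$-th cube is small. Put $z=a_l+P_l(t-t^{(l)})$ on that cube, where $t^{(l)}$ is its center. Extend $z$ smoothly so that it satisfies the corner conditions. ∎

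We now construct hidden forces.

**Lemma 3.** *Let $E=\mathbb M$ and let $f$ be regular. Assume that $q=2$ and $n=1$, or that (S3) holds with $f_0=f$. Then every $F\in L^2(\Omega;\mathbb R^n)$ is a hidden force.*

**Proof.** Take an open box $\Omega'\supset\overline\Omega$ and a ball $O\subset\Omega'\setminus\overline\Omega$. Extend $F$ by zero and put $Y'=H^1_0(\Omega';\mathbb R^n)$. Fix $\varepsilon>0$. Let $K\subset\Omega$ be a finite union of disjoint closed cubes of side at most $\delta$, with $|\Omega\setminus K|<\varepsilon$. The set $G=\Omega'\setminus K$ is connected because $q\ge2$.

*Step 1: a linear form of the equation.* We write
$$f'(t,\zeta)-f'(t,0)=M(t,\zeta)\zeta+g(t,\zeta).$$
On $K$, and on all of $\Omega'$ in the planar scalar case, take $M=\int_0^1f''(t,r\zeta)\,dr$ and $g=0$. On $G$, in case (S3), put $M_0\zeta=(N\zeta_1,\zeta_1A)$ and
$$g(t,\zeta)=\frac{f'(t,\zeta)-f'(t,0)-M_0\zeta}{1+|\zeta_0|^2},\qquad M(t,\zeta)\tilde\zeta=M_0\tilde\zeta+(\zeta_0\cdot\tilde\zeta_0)\,g(t,\zeta).$$
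Both $M$ and $g$ are bounded and continuous in $\zeta$. After adjusting $\nu_0$ and $\Lambda$ independently of $K$, both $M$ and $f''$ satisfy (1). We choose $\delta$ so that
$$\delta\|F\|_2<\varepsilon(\nu_0-\Lambda\delta^2).\tag{4}$$

For $\hat v\in Y'$ and $\tau\in[-1,1]$, set
$$a(v,w)=\int_{\Omega'}M(t,j\hat v)jv\cdot jw\,dt,\qquad\ell(w)=\int_{\Omega'}\big(\tau F\cdot w-g(t,j\hat v)\cdot jw\big)dt .$$

*Step 2: a uniform estimate.* We claim that there is $R$, independent of $\hat v$ and $\tau$, such that
$$\ell(w)\le\varepsilon\|\gamma\|_2+R\|w\|_{L^2(O)}+R\,\big\|a(\cdot,w)-\langle\gamma,j\cdot\rangle\big\|_{(Y')^*}\tag{5}$$
for all $w\in Y'$ and $\gamma\in L^2(K;\mathbb R^n\times\mathbb M)$.

Suppose that (5) fails with $R=k$ for data $\hat v_k,\tau_k,w_k,\gamma_k$, normalized by $\|w_k\|=1$. The left-hand sides are bounded, so both norms multiplied by $R$ tend to zero. Put $\sigma^k=M(t,j\hat v_k)^Tjw_k$. Along a subsequence, $w_k\to w$ weakly in $Y'$ and strongly in $L^2$, and $\sigma^k\to\sigma=(\sigma_0,\sigma_1)$ weakly in $L^2$. Then $w=0$ on $O$, and $\sigma_0=\operatorname{div}\sigma_1$ in $G$.

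Let $\chi\in C_c^\infty(G)$. Testing the approximate equation with $\chi w_k$ and the limit equation with $\chi w$, we obtain
$$\int\chi\,\sigma^k\cdot jw_k\,dt\ \to\ -\int\sigma_1\cdot(w\otimes\nabla\chi)\,dt=\int\chi\,\sigma\cdot jw\,dt .\tag{6}$$
By (1) and the boundedness of $M$, there is $\nu_1>0$ such that
$$\nu_1\big(|jw_k|^2+|\sigma^k|^2\big)\le\sigma^k\cdot jw_k+\Lambda|w_k|^2 .\tag{7}$$
By (6) and weak lower semicontinuity, (7) also holds for $(w,\sigma)$ a.e. in $G$. In particular, $|\sigma|\le C|jw|$ there.

In case (S3), the identity $\sigma_1^k=Dw_kA+N^Tw_k$ on $G$ passes to the limit. Hence $|\operatorname{div}(Dw\,A)|\le C|jw|$, and Proposition 1(a) applies.

In the planar scalar case, put $b=\sigma+\Lambda(w,0)$ and
$$\overline M=|jw|^{-2}\big((b\cdot jw)I+b\otimes jw-jw\otimes b\big),$$
with $\overline M=I$ where $jw=0$. This matrix is bounded, its symmetric part is uniformly positive, and $\overline Mjw=b$. Thus $\sigma=\overline Mjw-\Lambda(w,0)$, and Proposition 1(b) applies.

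In both cases $w=0$ on $G$. Hence $w$ belongs to $H_0^1$ of each cube of $K$, and Poincaré's inequality gives $\|w\|_2\le\delta$. By (6) and (7), $jw_k\to0$ in $L^2_{\rm loc}(G)$, and therefore in $L^1(G)$. Since $g=0$ on $K$, it follows that
$$\limsup\ell_k(w_k)\le\delta\|F\|_2 .$$
On the other hand,
$$\nu_0-\Lambda\|w_k\|_2^2\le a_k(w_k,w_k)\le\|\gamma_k\|_2+o(1).$$
As $\ell_k(w_k)>\varepsilon\|\gamma_k\|_2$, this contradicts (4). The claim is proved.

*Step 3: the linear problem.* Let $\mathcal C$ be the set of $(v,\phi)\in Y'\times L^2(O)$ with
$$\|v\|\le R,\qquad\|\phi\|_2\le R,\qquad\|jv\|_{L^2(K)}\le\varepsilon .$$
It is convex, and it is compact and metrizable in the weak topology.

By (5), the rule $(\gamma,\,w|_O,\,a(\cdot,w)-\langle\gamma,j\cdot\rangle)\mapsto\ell(w)$ defines a linear functional dominated by the right-hand side of (5). The Hahn–Banach theorem gives $\psi,\phi,v$ with $\|\psi\|_2\le\varepsilon$, $\|\phi\|_2\le R$, $\|v\|\le R$ and
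$$\ell(w)=\langle\psi,\gamma\rangle-\langle\phi,w\rangle+a(v,w)-\langle\gamma,jv\rangle$$
for all $w,\gamma$. Thus $jv=\psi$ on $K$, so that
$$(v,\phi)\in\mathcal C,\qquad a(v,\cdot)=\ell+\phi .\tag{8}$$

*Step 4: the nonlinear problem.* Define $\mathcal N:Y'\to(Y')^*$ by
$$(\mathcal Nv)w=\int_{\Omega'}\big(f'(t,jv)-f'(t,0)\big)\cdot jw\,dt .$$
For $(\tau,v,\phi)\in[-1,1]\times\mathcal C$, put
$$\hat v=(\mathcal N+\Lambda)^{-1}(\tau F+\phi+\Lambda v).$$
This map is continuous from the weak topology to the norm topology. Let $\Phi(\tau,v,\phi)$ be the set of solutions of (8), with $a$ and $\ell$ formed from $\hat v$ and $\tau$. It is nonempty and convex. The graph of $\Phi$ is closed by dominated convergence.

Suppose that $(v,\phi)\in\Phi(\tau,v,\phi)$. Subtracting (8) from the equation for $\hat v$ gives $a(\hat v-v,\cdot)+\Lambda(\hat v-v)=0$, so $\hat v=v$ by (1). Therefore $(\tau,v,\phi)$ belongs to
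$$\Sigma=\{(\tau,v,\phi)\in[-1,1]\times\mathcal C:\ \mathcal Nv=\tau F+\phi\}.$$
The set $\Sigma$ is exactly the set where $\hat v=v$. Hence it is closed, and $v$ is norm-continuous on it.

Call a finite sequence in $\Sigma$ a *chain* if consecutive pairs $(\tau,v)$ are at distance less than $\varepsilon$. Let $\Sigma_-$ consist of the points joined by a chain to a point with $\tau=-1$, and let $\Sigma_+=\Sigma\setminus\Sigma_-$. Both sets are open in $\Sigma$, hence closed. Choose a continuous function $\kappa:[-1,1]\times\mathcal C\to[-1,1]$ equal to $1$ on $\Sigma_-$ and to $-1$ on $\Sigma_+$.

The correspondence $\{\kappa\}\times\Phi$ has a fixed point, which lies in $\Sigma$. It cannot lie in $\Sigma_+$, since then it would have $\tau=-1$. So it lies in $\Sigma_-$ and has $\tau=1$. Thus there is a chain from $\tau=-1$ to $\tau=1$.

Join the members of this chain by segments and restrict the states to $\Omega$. Along the resulting path,
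$$\|js\|_0\le|\Omega\setminus K|+|\Omega|^{1/2}\varepsilon .$$
At its vertices, $\Psi'(s)-\Psi'(0)=\tau F$ in $Y^*$, because $\phi$ vanishes on $\Omega$. Between the vertices the error is at most $C\varepsilon$, because $\Psi'$ is Lipschitz. Since $\varepsilon$ is arbitrary, $F$ is a hidden force. ∎

The remaining cases are reduced to two times. For a two-dimensional subspace $\Pi\subset\mathbb R^q$, let $p$ be the orthogonal projection onto $\Pi$. For $h\in Y$, extended by zero, let $\bar h$ be its integral over the fibers of $p$. Then $\bar h\in H^1(\Pi)$ is supported in $p\overline\Omega$, and $\|\bar h\|\le C\|h\|$. The fiber integral of $jh$ is $j\bar h$, since derivatives normal to $\Pi$ integrate to zero.

**Lemma 4.** *Let $E=\mathbb M$, and let $f$ be regular and independent of $t$. Assume that $n=1$, or that (S2) holds with $f_0=f$. Then $r\cos(\xi\cdot t+\beta)e_\alpha$ is a hidden force for all $r,\beta\in\mathbb R$, $\xi\in\mathbb R^q$ and coordinate vectors $e_\alpha\in\mathbb R^n$.*

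**Proof.** Choose a plane $\Pi\ni\xi$ and a rectangle in $\Pi$ containing $p\overline\Omega$ in its interior. The planar scalar integrand
$$\tilde f(\varphi,P)=f(\varphi e_\alpha,e_\alpha\otimes P),\qquad P\in\Pi,$$
is regular. Let $\tilde\Psi$ be its functional on the rectangle, and put $s=(\varphi\circ p)e_\alpha$.

The gradient $f'(js)$ depends only on $pt$. By evenness, its components corresponding to the other state coordinates vanish. Hence $\Psi'(s)h=\tilde\Psi'(\varphi)\bar h^\alpha$ for $h\in Y$. Also $\|js\|_0\le C\|j\varphi\|_0$. Thus the paths which Lemma 3 gives for the planar force $r\cos(\xi\cdot t+\beta)$ lift to the required paths. ∎

**Lemma 5.** *If (S4) holds with $f_0=f$, then every element of $Y^*$ is a hidden force.*

**Proof.** Here $\Psi'$ is linear and maps $Y$ onto $Y^*$. Let $\mathcal Z$ be the set of maps in $W^{1,1}(\Omega)$ whose jets are limits in measure of jets of extremals. It is a closed subspace of $W^{1,1}$.

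It suffices to show that $Y\subset\mathcal Z$. Indeed, if $F=\Psi'(v)$ with $v\in Y$, and $w$ is an extremal with $\|jv-jw\|_0<\varepsilon$, we can take $s(\theta)=\theta(v-w)$ and $\tau(\theta)=\theta$.

*Reduction to plane waves.* Put $S(\xi)=\{a\in\mathbb R^n:a\otimes\xi\in E\}$. This is the kernel of a matrix depending linearly on $\xi$. Call $\xi\ne0$ *generic* if this matrix has its largest possible rank. The generic vectors form an open set of full measure.

For $v\in Y$, the real and imaginary parts of the Fourier transform of $v$ at $\xi$ lie in $S(\xi)$. Restrict the inversion integral to compact sets of generic vectors and take Riemann sums. This shows that $v$ is an $H^1(\Omega)$-limit of finite sums of waves
$$a\cos(\xi_0\cdot t+\beta),\qquad\xi_0\text{ generic},\quad a\in S(\xi_0).\tag{9}$$
We prove that each such wave belongs to $\mathcal Z$.

*A planar fundamental solution.* Fix a plane $\Pi\ni\xi_0$. All but finitely many directions in $\Pi$ are generic. For generic $\xi\in\Pi$, define $m(\xi)\in S(\xi)$ by
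$$Q(m(\xi)\otimes\xi,a'\otimes\xi)=b\cdot a'\quad\text{for all }a'\in S(\xi),\tag{10}$$
where $b\in\mathbb R^n$ is chosen so that $m(\xi_0)=a$. By Cramer's rule, $m$ is rational. It is even and homogeneous of degree $-2$, and $|m(\xi)|\le C|\xi|^{-2}$. On the unit circle it is thus a bounded meromorphic function of the angle, hence real analytic.

The inverse Fourier transform on $\Pi$ of $i\,m(\xi)\otimes\xi$ is real, $E$-valued, curl-free and homogeneous of degree $-1$. It is also real analytic away from the origin. Indeed, in polar coordinates the planar Fourier transform multiplies $r^{-1}e^{il\varphi}$ by a constant whose modulus does not depend on $l$. It therefore preserves the exponential decay of the angular Fourier coefficients.

Write this field as $D\Gamma$. Then $\Gamma\in W^{1,1}_{\rm loc}(\Pi)$ is analytic away from the origin and grows at most logarithmically. Its Fourier transform equals $m$ away from $0$.

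For $\mu\in\Pi$, put $\Gamma_\mu(t)=\Gamma(pt-\mu)$. For $h\in Y$, taking Fourier transforms in $\mu$ and using (10), we get
$$\int_\Omega Q(D\Gamma_\mu,Dh)\,dt=\int_\Pi Q\big(D\Gamma(t'-\mu),D\bar h(t')\big)\,dt'=b\cdot\bar h(\mu)\quad\text{for a.e. }\mu .$$
By continuity, $\Gamma_\mu$ is an extremal whenever $\mu\notin p\overline\Omega$.

*Moving the pole.* Let $\mu_0\in\Pi$. Remove from $p\overline\Omega$ a thin open infinite strip containing $\mu_0$, and call the remaining compact set $K$. Suppose that a vector measure on $K$ annihilates $j\Gamma(\cdot-\mu)$ for all $\mu\notin p\overline\Omega$. Its pairing with $j\Gamma(\cdot-\mu)$ is analytic in $\mu$ on the strip, so it vanishes at $\mu_0$ too.

By the Hahn–Banach theorem, $j\Gamma_{\mu_0}$ is a uniform limit on $\Omega\cap p^{-1}K$ of jets of extremals. The strip is arbitrarily thin, so $\Gamma_{\mu_0}\in\mathcal Z$.

The map $\mu\mapsto\Gamma_\mu$ is continuous into $W^{1,1}(\Omega)$ and grows at most logarithmically. Hence $(\Gamma*\varphi)\circ p\in\mathcal Z$ for every real Schwartz function $\varphi$. Take $\varphi(t')=\cos(\xi_0\cdot t'+\beta)\psi(rt')$, where $\psi$ is a real Schwartz function with compactly supported Fourier transform and $\psi(0)=1$. As $r\to0$, the maps $(\Gamma*\varphi)\circ p$ converge in $C^1(\overline\Omega)$ to the wave (9). ∎

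**Proof of Theorem 1.** By Lemmas 3–5, the integrand $f_0$ satisfies the hypothesis of Lemma 2 in each of the cases (S1)–(S4). By Lemma 1, so does $f$. Lemma 2 completes the proof. ∎

## 4. Invexity and convexity

**Theorem 2.** *Let $q\ge2$ and let $f$ be admissible. The following statements are equivalent:*

*(i) $\Psi$ is invex;*

*(ii) every extremal $y$ minimizes $\Psi$ on $y+Y$;*

*(iii) $\Psi$ is convex on $z+Y$ for every $z\in\mathcal X$.*

*If $E=\mathbb M$, it suffices in (ii) to consider extremals satisfying the corner conditions, and (i)–(iii) are also equivalent to*
$$\int_\Omega\ \inf_{\omega\in\mathbb R^n\times\mathbb M}f''(t,\omega)jh(t)\cdot jh(t)\,dt\ge0\quad\text{for all }h\in Y.\tag{11}$$

**Proof.** Clearly (i) implies (ii), and (iii) implies (i) with $\eta(x,y)=x-y$.

Assume (ii). Then $\Psi''(y)[h]\ge0$ for every extremal $y$ and every $h\in Y$. Given $z\in\mathcal X$, take the extremals $y_k$ of Theorem 1. Since $f''$ is bounded and continuous, dominated convergence gives $\Psi''(z)[h]=\lim\Psi''(y_k)[h]\ge0$. This proves (iii).

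If $E=\mathbb M$, the same argument needs only extremals satisfying the corner conditions. It gives $\int f''(t,\omega(t))jh\cdot jh\,dt\ge0$ for every measurable $\omega$. For a fixed $h$, choose a measurable $\omega$, with values in a countable dense set, which attains the infimum in (11) up to $\varepsilon$. This proves (11). Finally, (11) implies (iii). ∎

Applying Theorem 2 to each endpoint, we obtain the following result.

**Corollary 1.** *Let $q\ge2$ and let $f^L,f^U$ be admissible. If the objective of (IVMCP) is invex with respect to some kernel, then it is invex with respect to $\eta(x,y)=x-y$. In other words, both endpoint functionals are convex for all boundary values.*

For unrestricted velocities, the structure conditions can be omitted if subdomains are tested as well. A *perforated box* is a set obtained by removing from $\Omega$ finitely many disjoint closed balls contained in $\Omega$.

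**Theorem 3.** *Let $q\ge2$, $E=\mathbb M$, and let $f$ be regular. Then $\Psi$ is convex on every set $z+Y$ if and only if the following holds for every perforated box $G$: each $y\in\mathcal X$ such that $\Psi'(y)$ vanishes on $H_0^1(G)$ minimizes $\Psi$ on $y+H^1_0(G)$.*

**Proof.** Convexity implies the stated property. Conversely, assume this property. By density, it suffices to show that $\Psi''(z)[h]\ge0$ for $z\in C^\infty(\overline\Omega)$ and $h\in C_c^\infty(\Omega)$. For such $z$, the functional $F=-\Psi'(z)$ is a bounded function. Let $\mathcal R$ be the inverse of the map $v\mapsto\Psi'(z+v)-\Psi'(z)+\Lambda v$.

For $r<2$ close to $2$, we have $L^r\subset Y^*$, and the estimate of Meyers [16] holds:
$$\|j(\mathcal R\phi_1-\mathcal R\phi_2)\|_r\le C\|\phi_1-\phi_2\|_{W^{-1,r}},\qquad\phi_1,\phi_2\in Y^*.\tag{12}$$
We recall why it is valid for systems. Put $v=\mathcal R\phi_1-\mathcal R\phi_2$ and $\gamma=j(1-\Delta)^{-1}(\phi_1-\phi_2)$, with Dirichlet conditions. Then
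$$jv=\mathbb P\big((I-\theta M)jv+\theta\gamma\big),$$
where $\mathbb P$ is the orthogonal projection of $L^2$ onto $jY$, and $M$ is a bounded, symmetric, uniformly positive matrix. For small $\theta>0$, the operator norm of $I-\theta M$ is bounded by a constant less than $1$. By odd reflection, $\mathbb P$ is bounded on $L^r$ for $1<r<\infty$. By interpolation, its norm tends to $1$ as $r\to2$. This gives (12). We fix such an $r$ whose conjugate exponent satisfies $2<r'<3$.

Divide $\Omega$ into $k^q$ congruent boxes. At the center of each, place a ball of radius $\varrho_k/k$, where $\varrho_k\to0$. Let $G_k$ be the resulting perforated box. Let $T_k\phi$ be the function which vanishes on $G_k$, is constant on each ball, and has the same integral as $\phi$ over each small box. The Sobolev–Poincaré inequality (Morrey's inequality if $q=2$), applied to a test function on each small box, gives
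$$\|\phi-T_k\phi\|_{W^{-1,r}}\le Ck^{-1}\varrho_k^{-\mu}\|\phi\|_r,\qquad\mu=\max\{q/r'-1,0\}.\tag{13}$$

The usual radial cutoffs give Lipschitz functions $0\le\chi_k\le1$ which vanish near the balls, tend to $1$ in measure, and satisfy
$$\|\nabla\chi_k\|_2^2\le Ck^2\varrho_k^{q-2}\quad(q\ge3),\qquad\|\nabla\chi_k\|_2^2\le Ck^2/|\ln\varrho_k|\quad(q=2).$$
If $q=2$, take $\varrho_k=e^{-k^3}$. If $q\ge3$, take $\varrho_k=k^{-a}$ with $2/(q-2)<a<1/\mu$, which is possible because $r'>2$. In both cases $\chi_k\to1$ in $H^1$, and the constant in (13) tends to zero.

By (12) and (13), the map $v\mapsto\mathcal R(I-T_k)(F+\Lambda v)$ is a contraction of $L^r$ for large $k$. Its fixed point $v_k\in Y$ satisfies $\|jv_k\|_r\to0$. Moreover, $\Psi'(z+v_k)=-T_k(F+\Lambda v_k)$ vanishes on $H_0^1(G_k)$. By hypothesis, $\Psi''(z+v_k)[\chi_kh]\ge0$. Letting $k\to\infty$ gives $\Psi''(z)[h]\ge0$. ∎

## 5. Minimax exact penalty function method

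In this section $E=\mathbb M$. Put $f_\lambda=\lambda f^L+(1-\lambda)f^U$. A *KKT point* consists of $y\in\mathcal X$, $\lambda\in(0,1)$ and $\vartheta\in L^2(\Omega;\mathbb M)$ such that
$$\partial_xf_\lambda(t,jy)+\operatorname{div}\vartheta=0,\qquad\partial_uf_\lambda(t,jy)+\vartheta=0 .$$
These are conditions (6) and (7) of [2] in the present setting. They say that $y$ is an extremal of $f_\lambda$.

For a penalty parameter $c\in L^2(\Omega)$, the minimax penalty function is $P_c=[P_c^L,P_c^U]$, where
$$P_c^i(x,u)=\int_\Omega\big(f^i(t,x,u)+c(t)\,|Dx-u|_\infty\big)\,dt,\qquad i=L,U.$$

**Definition 5.** The minimax penalty is *exact at the multiplier threshold* if, for every KKT point and every $c\in L^2$ with $c\ge|\vartheta|_1$, the pair $(y,Dy)$ is an LU-minimizer of $P_c$ on $(y+Y)\times L^2(\Omega;\mathbb M)$.

The condition on $c$ is inequality (13) of [2]. Thus Definition 5 asks for the conclusion of Theorem 2 of [2] at all KKT points, but only against competitors with the same boundary values.

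**Theorem 4.** *Let $q\ge2$ and $E=\mathbb M$. Let $f^L$ be admissible and $f^U$ regular, and assume that the width $d=f^U-f^L$ has bounded gradient $d'$. Then the minimax penalty is exact at the multiplier threshold if and only if $f^L(t,\cdot,\cdot)$ and $f^U(t,\cdot,\cdot)$ are convex for every $t\in\Omega$.*

*If they are not, exactness fails at a KKT point satisfying the corner conditions, with $c-|\vartheta|_1$ a positive constant.*

**Proof.** Every $f_\lambda$ is admissible. Put
$$B(t,\omega;\zeta)=f_\lambda(t,\omega+\zeta)-f_\lambda(t,\omega)-f_\lambda'(t,\omega)\cdot\zeta .$$
At a KKT point, consider the competitor $jy+\zeta$, where $\zeta=(h,k)\in Y\times L^2$. Let $\Delta^L,\Delta^U$ be the increments of $P_c^L,P_c^U$, and let $\Delta=\lambda\Delta^L+(1-\lambda)\Delta^U$. The KKT conditions give
$$\Delta=\int_\Omega\big(B(t,jy;\zeta)+\vartheta\cdot(Dh-k)+c\,|Dh-k|_\infty\big)\,dt,\tag{14}$$
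while
$$\Delta^U-\Delta^L=\int_\Omega\big(d(t,jy+\zeta)-d(t,jy)\big)\,dt .\tag{15}$$
If both integrands are convex and $c\ge|\vartheta|_1$, then $\Delta\ge0$. This excludes an LU-improvement and proves sufficiency.

Suppose now that one of the integrands is not convex. We construct a KKT point whose multiplier is nearly zero on most of two thin shells. Variations inside the shells can then be cut off at almost no penalty.

*Step 1: choice of a direction.* For some $\lambda\in(0,1)$, the open set
$$\mathcal U=\{(t,\omega,\kappa):t\in\Omega,\ f_\lambda''(t,\omega)\kappa\cdot\kappa<0\}$$
is nonempty. Choose $(t_*,\omega_*,\kappa)\in\mathcal U$, with $d'(t_*,\omega_*)\cdot\kappa\ne0$ if this is possible. Replace $\kappa$ by a small positive multiple. Then $(t_*,\omega_*+s\kappa,\kappa)\in\mathcal U$ for $|s|\le1$, so that
$$b(s):=B(t_*,\omega_*;s\kappa)<0\quad\text{for }0<|s|\le1 .$$
Moreover, the function $e(s):=d(t_*,\omega_*+s\kappa)-d(t_*,\omega_*)$ satisfies one of the following:

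- (A) $e(1)e(-1)<0$;
- (B) $e=0$ on $[-1,1]$.

*Step 2: the variations.* Take two balls $B_1,B_2$ of radius $\rho<1$, with centers $t^{(1)},t^{(2)}$ on opposite sides of $t_*$ at distance $3\rho$ from it. Let $0\le\chi_i\le1$ be smooth, equal to $1$ on $B_i$, and supported in the concentric ball $B_i'$ of radius $\rho+\rho^2$. Let $S$ be the union of the shells $B_i'\setminus B_i$. For $s=(s_1,s_2)$ on the unit circle, put
$$h_s=\sum_is_i\chi_i\,\big(\kappa_0+\kappa_1(t-t^{(i)})\big),\qquad k_s=\sum_is_i\mathbf 1_{B_i}\kappa_1,\qquad\zeta_s=(h_s,k_s).$$
Then $Dh_s=k_s$ outside $S$.

Put $\omega(t)=\omega_*$ outside $S$. On $S$, put $\omega(t)=(0,u_*(t))$, where $u_*(t)$ minimizes $f_\lambda(t,0,\cdot)$. Thus $\partial_uf_\lambda(t,\omega(t))=0$ on $S$.

We have $|S|=o(|B_1|)$ as $\rho\to0$, and $\zeta_s$ is bounded independently of $\rho$. Hence, uniformly in $s$,
$$
\begin{aligned}
\frac1{|B_1|}\int_\Omega B(t,\omega;\zeta_s)\,dt&\to b(s_1)+b(s_2),\\
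\frac1{|B_1|}\int_\Omega\big(d(t,\omega+\zeta_s)-d(t,\omega)\big)\,dt&\to e(s_1)+e(s_2).
\end{aligned}\tag{16}
$$
The first limit has a negative maximum on the circle. Fix $\rho$ so small that the first integral is negative for every $s$. In case (A), we also require the second integral to have opposite signs at $s=(\pm1,0)$. In case (B), we require its absolute value to be smaller than that of the first for every $s$.

*Step 3: the KKT points.* By Theorem 1, there are extremals $y_l$ of $f_\lambda$ which satisfy the corner conditions and have $jy_l\to\omega$ in measure. Choose sets $Z_l$ with $|Z_l|\to0$ and $\sup_{\Omega\setminus Z_l}|jy_l-\omega|\to0$. Put
$$\vartheta_l=-\partial_uf_\lambda(t,jy_l),\qquad c_l=|\vartheta_l|_1+1/l .$$
Use the variation $\zeta_s$, but with $k_s$ replaced by $Dh_s$ on $Z_l$.

The last two terms in (14) are now supported in $S\setminus Z_l$, where $\vartheta_l$ and $c_l$ tend to zero uniformly. Also
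$$|B(t,jy_l;\zeta)|\le C|\zeta|^2,\qquad|d(t,jy_l+\zeta)-d(t,jy_l)|\le C|\zeta|,$$
so the contribution of $Z_l$ tends to zero. Therefore (14) and (15) converge, uniformly in $s$, to the two integrals in (16).

Fix a large $l$. Then $\Delta<0$ for all $s$. In case (A), continuity in $s$ gives a point of the circle at which $\Delta^U=\Delta^L$. In case (B), $|\Delta^U-\Delta^L|<-\Delta$. In either case there is a competitor with $\Delta^L<0$ and $\Delta^U<0$. Hence $(y_l,Dy_l)$ is not an LU-minimizer of $P_{c_l}$. ∎

**Remark 1.** Theorem 4 concerns all KKT points together. It does not exclude exactness at a particular solution of a nonconvex problem.

## 6. Illustrative examples

The first example uses Theorem 2 to decide invexity under a proper PDE constraint. The other two show that the restrictions on the number of times and on the Hessian are needed.

**Example 1.** Let $n=q=2$ and let $E$ be the space of trace-free matrices, so that the constraint is $\operatorname{div}x=0$. For $\mu>0$, put
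$$f^L=\tfrac12|u|^2+\mu\ln(1+|x|^2),\qquad f^U=f^L+1 .$$
These integrands satisfy (S4). As functions of $(x,u)$ they are invex for every $\mu$, since their only stationary point is a global minimizer.

The Hessian of $\ln(1+|x|^2)$ in a direction $h\neq0$ has minimum $-|h|^2/4$, attained at $x=\sqrt3\,h/|h|$. Smooth gradients are dense in measure, by the last paragraph of the proof of Lemma 2. After a rotation of their values, so are smooth divergence-free fields. Hence
$$\inf_{z\in\mathcal X}\Psi''(z)[h]=\|Dh\|_2^2-\tfrac\mu4\|h\|_2^2 .$$
By Theorem 2, the interval-valued functional is invex if and only if $\mu\le4\lambda_S$, where $\lambda_S$ is the first Dirichlet eigenvalue of the Stokes operator in $\Omega$.

**Example 2.** Let $q=n=1$ and $\Omega=(0,1)$. Take $b\in C_c^\infty(-1,1)$ with $b''(0)<-\pi^2$, and $\psi\in C_c^\infty(1,3)$ equal to $1$ near $2$. For a large number $M$, put
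$$f^L=\tfrac12u^2+b(x)\psi(u/M),\qquad f^U=f^L+1 .$$
Apart from $q=1$, the hypotheses of Theorems 2 and 4 hold. If $jz$ is close in measure to $(0,2M)$, then $\Psi''(z)[\sin\pi t]<0$. So neither the functional nor the integrand is convex.

Nevertheless, the minimax penalty is exact at the multiplier threshold. We show that $\Delta\ge0$ in (14), with constants $C$ independent of $M$.

If $|\dot y|\le M/2$ everywhere, then $B=\frac12k^2+b(y+h)\psi((\dot y+k)/M)$. The last term vanishes unless $|k|\ge M/2$, so $B\ge0$.

Otherwise, conservation of $uf^L_u-f^L=\frac12u^2+O(1)$ gives $|\dot y|\ge M/3$ everywhere. Hence $\vartheta$ has a constant sign $\sigma$, and $|\vartheta|\ge M/4$. Put $R=\|h\|_\infty$ and $I=\int(\sigma(\dot h-k))_+\,dt$. Since $h$ vanishes at both ends, $R\le\|k\|_2+I$. Taylor's formula and Young's inequality give
$$B\ge\tfrac14k^2-C\min\{R^2,R\}\,\mathbf 1_{\{|y|\le R+1\}} .$$
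The set $\{|y|\le R+1\}$ has measure at most $\min\{1,6(R+1)/M\}$. Therefore, for large $M$,
$$
\begin{aligned}
\Delta&\ge\tfrac14\|k\|_2^2+\tfrac M2I-C\min\{R^2/M,R\}\\
&\ge\min\{R^2/16,MR/4\}-C\min\{R^2/M,R\}\ge0 .
\end{aligned}
$$
In particular, every extremal is a minimizer, so the functional is invex. Thus Theorems 2 and 4 both fail for one time.

**Example 3.** Let $q\ge2$, $n=1$, $E=\mathbb M$ and $\kappa>0$. We construct $f=\frac12|u|^2+V(x)$, with $V''=O(1+|x|^\kappa)$, whose functional on bounded $H^1$ states is invex but not convex.

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi'\le1=\psi'(0)$, and put
$$V'(x)=x|x|^\kappa-\varepsilon\big((1+\kappa)M^\kappa+\lambda_1+1\big)\,\psi\big((x-M)/\varepsilon\big).$$
Then $V''(M)=-\lambda_1-1$, so the second variation at $x\equiv M$ takes negative values. Given $M\ge2$, choose $\varepsilon$ so small that $V''\ge-\lambda_1-2$ everywhere, $V''\ge0$ on $(-\infty,M-1]$, and $V'(x)\ge\frac12x^{1+\kappa}$ for $x\ge0$.

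By the estimate of Keller [14] and Osserman [20], every extremal satisfies $y\le C\delta^{-2/\kappa}$, where $\delta=\operatorname{dist}(\cdot,\partial\Omega)$ and $C$ does not depend on $M$. Let $h$ be the difference of two extremals $y_1,y_2$ with equal boundary values. Hardy's inequality $\|h/\delta\|_2\le C\|\nabla h\|_2$ (see [19]) gives
$$\|\nabla h\|_2^2\le(\lambda_1+2)\int_{\{\max y_i>M-1\}}h^2\,dt\le CM^{-\kappa}\|h/\delta\|_2^2\le C'M^{-\kappa}\|\nabla h\|_2^2 .$$
For large $M$, this forces $h=0$. A bounded minimizer exists by the direct method and truncation, so every extremal is a minimizer. Hence the bound on the Hessian in Theorem 2 cannot be replaced by growth of any positive power.

## 7. Conclusions

We have characterized invexity and exactness of the minimax penalty for classes of interval-valued control problems with at least two times and without inequality constraints. For admissible integrands, the extremals are dense in measure, and invexity for all boundary values coincides with convexity of the objective for all boundary values. For unrestricted velocities, inequality (11) replaces the search for a kernel. If, in addition, the interval width has bounded gradient, exactness at the multiplier threshold is equivalent to pointwise convexity of both endpoint integrands. Neither equivalence holds for one time.

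Some questions remain open. We do not know whether Theorem 2 holds on a single box for every regular integrand. Problems with inequality constraints, and the analogue of Theorem 4 for a proper subspace $E$, are not covered by our results.
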